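\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thmnonumber}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Act}{\mathcal{L}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\olom}{\overline{\Omega}}
\newcommand{\olx}{\overline{X}}
\newcommand{\ball}{C_{\alpha,\beta}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\de}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
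\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{On the faces of the ball of the Benamou--Brenier energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all finite-dimensional faces of the unit ball of the Benamou--Brenier energy and of its coercive version. Bredies, Carioni, Fanzon and Romero showed that the nonzero extremal points are carried by single curves. We prove that the faces of any finite dimension consist of flows on finite networks of curves, and we compute their dimension. All these faces, and in particular all extremal points, are exposed by potentials acting on the density. We give necessary and sufficient conditions on the curves for the potential to be $q$-integrable in time or, in convex domains, continuous. As an application, we characterize the measures that occur as unique solutions of regularized dynamic inverse problems with a given number of measurements.
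\end{abstract}

\maketitle

\section{Introduction}

Optimal transport quantifies the cost of moving one distribution of mass onto another. Benamou and Brenier \cite{bb} showed that, for the quadratic cost, this is a problem of least kinetic energy, which is convex in the density $\rho$ and the momentum $m$. Let $\Omega\subset\R^d$ be a bounded domain and $X:=(0,1)\times\olom$. The Benamou--Brenier energy of a pair of measures on $X$ is
\[
B(\rho,m):=\frac12\int_X\Big|\frac{dm}{d\rho}\Big|^2\,d\rho
\]
if $\rho\ge0$ and $m\ll\rho$, and $B:=+\infty$ otherwise. For $\alpha\ge0$ and $\beta>0$ we consider
\begin{equation}\label{eq:J}
J_{\alpha,\beta}(\rho,m):=\beta B(\rho,m)+\alpha\|\rho\|_{\M(X)}\quad\text{if }\ \de_t\rho+\dive m=0,
\end{equation}
with $J_{\alpha,\beta}:=+\infty$ otherwise, and its unit ball $\ball:=\{J_{\alpha,\beta}\le1\}$. This functional is used to regularize dynamic inverse problems \cite{bf}, and the geometry of $\ball$ governs the form of their solutions \cite{boyer,bc}.

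Bredies, Carioni, Fanzon and Romero \cite[Theorem 6]{bcfr} proved that the extremal points of $\ball$ are the origin and the multiples of unit energy of the pairs
\begin{equation}\label{eq:atom}
\mu_\gamma=(\rho_\gamma,m_\gamma):=\big(dt\otimes\delta_{\gamma(t)},\ \dot\gamma(t)\,dt\otimes\delta_{\gamma(t)}\big),
\end{equation}
where $\gamma\colon[0,1]\to\olom$ is absolutely continuous and $\dot\gamma\in L^2$. Extremal points have since been found for the Wasserstein--Fisher--Rao energy \cite{bcf}, for Kantorovich--Rubinstein norms \cite{ciw} and for Wasserstein curves of bounded variation \cite{cl}. They are also the basis of the algorithms in \cite{dgcg,dt}. These results concern faces of dimension zero. An analysis of the other faces of $\ball$ was proposed in \cite[Remark 13]{bcfr}, in order to decide whether the known bound on the number of curves in a sparse solution is optimal. Faces have been studied for the total gradient variation \cite{duval}, but we know of no such study for $\ball$.

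\smallskip

In this paper we find all finite-dimensional faces of $\ball$, and we decide which classes of potentials expose them. We call \emph{network} a union $G$ of the graphs of finitely many curves $\gamma_1,\dots,\gamma_N$ as above, such that each set $\{\gamma_i\ne\gamma_j\}$ has finitely many connected components. A network is a finite graph directed by time. We write $b(G)$ for its number of edges minus its number of vertices with time in $(0,1)$, and we set
\[
\widehat F_G:=\{(\rho,m)\in\ball:\supp\rho\subset G\},\qquad F_G:=\widehat F_G\cap\{J_{\alpha,\beta}=1\}.
\]
Our main result is the following (see Theorems \ref{thm:faces} and \ref{thm:exposed}).

\begin{thmnonumber}
Let $\alpha\ge0$ and $\beta>0$.
\begin{itemize}
\item[i)] The finite-dimensional faces of $\ball$ are exactly $\{(0,0)\}$, the sets $\widehat F_G$ and the nonempty sets $F_G$, where $G$ is a network. Moreover $\dim\widehat F_G=b(G)$ and $\dim F_G=b(G)-1$.
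\item[ii)] Each of these faces is the set of maximizers in $\ball$ of $\int w\,d\rho$ for some $w\in L^1(0,1;C(\olom))$. For $F_G$ and $1<q<\infty$, one can take $w\in L^q(0,1;C(\olom))$ if and only if $\dot\gamma_i\in L^{2q}$ for all $i$.
\item[iii)] Let $\Omega$ be convex. For $F_G$, one can take $w\in C([0,1]\times\olom)$ if and only if the velocities $\dot\gamma_i$ have jointly vanishing mean oscillation, in the sense of Definition \ref{def:coherent}.
\end{itemize}
\end{thmnonumber}

The theorem of \cite{bcfr} is the zero-dimensional case of i), and ii) shows that all the extremal points found there are exposed. For curves of class $C^1$, the condition in iii) says that the curves are at rest at times $0$ and $1$ and are tangent whenever they meet. We prove ii) and iii) for arbitrary finite families of curves, which may cross infinitely often and then generate faces of infinite dimension.

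Like \cite{bcfr}, we obtain i) from the superposition principle \cite{ags}, by restricting the measure on curves to Borel subsets. The new point is that finite dimensionality forces almost every single curve to lie in the linear span of the face. The combinatorics of the resulting flow polytopes is classical, see \cite{hille}. For ii) and iii) we construct calibrations, that is, solutions of a Hamilton--Jacobi equation outside $G$. The main difficulty is to calibrate several rough curves with one potential when nothing is known about the sets where they meet. The idea of designing a continuous potential that makes a rough curve minimal is due to Gratwick and Preiss \cite{gp}, who used it to construct singular minimizers; see also \cite{gratwick}.

\smallskip

In Section \ref{sec:application} we turn to inverse problems with $M$ scalar measurements. By \cite[Theorem 10]{bcfr}, some solution is a combination of at most $M$ curves; see \cite[Theorem 3.1]{dt} for more general energies. We sharpen this to $b(G)\le M$, where $G$ is the support of the solution. For instance, $p$ curves with $c$ simple crossings must satisfy $p+c\le M$. Conversely, every finite-energy pair whose support is a network with $b(G)\le M$ is the unique solution of some problem with $M$ measurements. Finally, for measurements at finitely many times, we show that the bound questioned in \cite[Remark 13]{bcfr} cannot be lowered without further assumptions on the measurements.

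\section{Mathematical setting and preliminaries}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain. We set $\olx:=[0,1]\times\olom$ and $\M:=\M(X)\times\M(X;\R^d)$. The latter is the dual of the separable space $C_0(X;\R^{1+d})$. Supports of measures and graphs of curves are regarded as compact subsets of $\olx$. We denote by $\calD$ the space of pairs $\mu=(\rho,m)\in\M$ such that
\[
\int_X\de_t\varphi\,d\rho+\int_X\nabla\varphi\cdot dm=0\qquad\text{for all }\varphi\in C_c^\infty(X).
\]
This is the meaning of the equation in \eqref{eq:J}. Test functions need not vanish on $\de\Omega$.

We fix $\alpha\ge0$, $\beta>0$ and write $J:=J_{\alpha,\beta}$. This functional is convex and positively one-homogeneous. Its domain is the convex cone
\[
\K:=\{(\rho,v\rho)\in\calD:\rho\ge0,\ v\in L^2_\rho(X;\R^d)\},\qquad\text{and}\qquad J(\rho,v\rho)=\int_X\Big(\alpha+\frac\beta2|v|^2\Big)d\rho .
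\]
Let $\AC^2(\olom)$ be the set of absolutely continuous curves $\gamma\colon[0,1]\to\olom$ with $\dot\gamma\in L^2$, and define $\AC^2(\R^d)$ likewise. By the chain rule, $\mu_\gamma\in\K$ for $\gamma\in\AC^2(\olom)$. Recall that any two absolutely continuous curves satisfy
\begin{equation}\label{eq:locality}
\dot\gamma=\dot\eta\quad\text{a.e. on }\{\gamma=\eta\}.
\end{equation}

We use the superposition principle \cite[Theorem 8.2.1]{ags} in the form given in \cite[Lemma 3 and Theorem 7]{bcfr}.

\begin{thm}[Superposition principle]\label{thm:superposition}
Let $\mu=(\rho,v\rho)\in\K$, with $v$ Borel. Then $\rho=dt\otimes\rho_t$ for a narrowly continuous curve $(\rho_t)_{t\in[0,1]}$ of positive measures of constant mass. There is a finite positive Borel measure $\sigma$ on $C([0,1];\R^d)$, concentrated on the curves $\gamma\in\AC^2(\olom)$ with $\dot\gamma(t)=v(t,\gamma(t))$ a.e., such that for every $t$ the image of $\sigma$ under $\gamma\mapsto\gamma(t)$ is $\rho_t$.
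\end{thm}

We call $\sigma$ a \emph{lift} of $\mu$. By Fubini's theorem,
\begin{equation}\label{eq:lift}
\mu=\int\mu_\gamma\,d\sigma(\gamma),\qquad J(\mu)=\int J(\mu_\gamma)\,d\sigma(\gamma).
\end{equation}

A \emph{face} of $\ball$ is a nonempty convex subset $F$ that contains every segment of $\ball$ whose relative interior meets $F$. The smallest face containing $\mu\in\ball$ is
\[
F(\mu):=\{\nu\in\ball:\mu+\tau(\mu-\nu)\in\ball\text{ for some }\tau>0\}.
\]
A finite-dimensional face has nonempty relative interior, and equals $F(\mu)$ for every $\mu$ in that relative interior.

\section{Characterization of finite-dimensional faces}\label{sec:faces}

We first introduce the sets that carry the faces.

\begin{definition}[Bundles and networks]\label{def:network}
The \emph{bundle} generated by $\gamma_1,\dots,\gamma_N\in\AC^2(\olom)$, $N\ge1$, is $G:=\bigcup_i\gr\gamma_i$. A \emph{path} of $G$ is a curve in $\AC^2(\olom)$ whose graph lies in $G$. We set
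\[
K_G:=\{(\rho,m)\in\K:\supp\rho\subset G\},\qquad \widehat F_G:=K_G\cap\{J\le1\},\qquad F_G:=K_G\cap\{J=1\}.
\]
A \emph{network} is a bundle generated by curves for which every set $\{\gamma_i\ne\gamma_j\}\subset[0,1]$ has finitely many connected components.
\end{definition}

The set $F_G$ is empty only if $\alpha=0$ and all the $\gamma_i$ are constant.

Given a network, choose times $0=s_0<\dots<s_n=1$ that include the endpoints of all these components. On each interval $(s_{k-1},s_k)$, two generating curves either coincide or never meet. The \emph{edges} of $G$ are the distinct restrictions $\gamma_i|_{[s_{k-1},s_k]}$, directed by time. The \emph{inner vertices} are the points of $G$ with time in $\{s_1,\dots,s_{n-1}\}$. We put
\begin{equation}\label{eq:b}
b(G):=\#\{\text{edges}\}-\#\{\text{inner vertices}\}.
\end{equation}
By Lemma \ref{lem:flows} below, this number depends only on $G$. A \emph{flow} is a real function on the edges whose incoming and outgoing sums agree at every inner vertex. The \emph{flow polytope} $P_G$ consists of the nonnegative flows whose sum over the edges starting at time $0$ is one.

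\begin{thm}\label{thm:faces}
Let $\alpha\ge0$ and $\beta>0$. The finite-dimensional faces of $\ball$ are exactly $\{(0,0)\}$, the sets $\widehat F_G$ and the nonempty sets $F_G$, where $G$ is a network. Their dimensions are
\[
\dim\widehat F_G=b(G),\qquad\dim F_G=b(G)-1.
\]
If $\alpha>0$, then $F_G$ is a polytope projectively equivalent to $P_G$. Its vertices are the pairs $\mu_\eta/J(\mu_\eta)$, where $\eta$ is a path of $G$.
\end{thm}

We prove the theorem in Section \ref{subsec:prooffaces}, after describing the cones $K_G$ and the faces $F(\mu)$.

\subsection{Measures carried by a bundle}

The first lemma extends \cite[Lemma 2.2]{dgcg}, which states that $J$ is additive on finite positive combinations of the pairs \eqref{eq:atom}.

\begin{lem}\label{lem:bundle}
Let $G$ be the bundle generated by $\gamma_1,\dots,\gamma_N$.
\begin{itemize}
\item[i)] Every lift of an element of $K_G$ is concentrated on paths of $G$.
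\item[ii)] There is a Borel field $v_G$ on $G$ such that $m=v_G\rho$ for all $(\rho,m)\in K_G$. In particular, $J$ agrees on $K_G$ with a linear functional.
\item[iii)] For every path $\eta$ we have $\sum_i\mu_{\gamma_i}-\mu_\eta\in K_G$.
\end{itemize}
\end{lem}

\begin{proof}
If $\sigma$ is a lift of $(\rho,m)\in K_G$, then
\[
\int\!\!\int_0^1\dist\big((t,\eta(t)),G\big)\,dt\,d\sigma(\eta)=\int_X\dist(\cdot,G)\,d\rho=0,
\]
which gives i). Choose Borel representatives of the $\dot\gamma_i$, and put $v_G(t,x):=\dot\gamma_i(t)$ for the least $i$ with $\gamma_i(t)=x$. If $\eta$ is a path, the sets $\{\eta=\gamma_i\}$ cover $[0,1]$. Hence $\rho_\eta\le\sum_i\rho_{\gamma_i}$, and $m_\eta=v_G\rho_\eta$ by \eqref{eq:locality}. These two facts give iii). The second one, together with i) and \eqref{eq:lift}, gives ii).
\end{proof}

\begin{lem}\label{lem:flows}
Let $G$ be a network. For an edge $e$, define $\mu_e$ by \eqref{eq:atom} on the time interval of $e$, and by zero elsewhere. The linear map $f\mapsto\mu_f:=\sum_ef(e)\mu_e$ is injective and maps the nonnegative flows onto $K_G$. Moreover $\dim\spn K_G=b(G)$.
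\end{lem}

\begin{proof}
The map is injective because the measures $\rho_e$ are nonzero and mutually singular. By connectedness, a path follows a single edge on each interval $(s_{k-1},s_k)$. Thus the paths are the chains of consecutive edges from time $0$ to time $1$, and they are finite in number. By Lemma \ref{lem:bundle} i), the cone $K_G$ is generated by the images of their indicator functions.

These indicator functions are flows, and they generate all nonnegative flows. Indeed, an edge on which a nonnegative flow is positive extends to a path on which the flow is positive. Subtracting the largest possible multiple of that path reduces the number of edges with positive flow, and we can iterate.

To compute the dimension, select one outgoing edge at each inner vertex. The values of a flow on the other edges can be prescribed freely, and they determine its values on the selected edges, successively in time. So the space of flows has dimension $b(G)$. It is spanned by the nonnegative flows, since the sum of the indicator functions of the $\gamma_i$ is positive on every edge.
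\end{proof}

\subsection{The smallest face containing a point}

For $\mu=(\rho,m)=(\rho,v\rho)\in\K$ we define a vector space and a linear functional on it by
\[
W(\mu):=\{(u\rho,um)\in\calD:u\in L^\infty_\rho(X)\},\qquad\Lambda(u\rho,um):=\int_X\Big(\alpha+\frac\beta2|v|^2\Big)u\,d\rho .
\]
We have $J=\Lambda$ on $W(\mu)\cap\K$. For $\nu\in W(\mu)$ and $|\tau|$ small,
\begin{equation}\label{eq:linear}
\mu+\tau\nu\in\K,\qquad J(\mu+\tau\nu)=J(\mu)+\tau\Lambda(\nu).
\end{equation}
The next statement requires no assumption on the dimension of $F(\mu)$.

\begin{prop}\label{prop:minimal}
Let $\mu=(\rho,v\rho)\in\ball$.
\begin{itemize}
\item[i)] If $J(\mu)=1$, then $F(\mu)=W(\mu)\cap\{J=1\}$.
\item[ii)] If $J(\mu)<1$, then $F(\mu)=\{(\rho',m')\in\ball:\rho'\le c\rho\text{ for some }c>0\}$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\nu=(\rho',v'\rho')\in F(\mu)$. Then $\mu=\lambda\nu+(1-\lambda)\nu''$ for some $\lambda\in(0,1)$ and $\nu''=(\rho'',v''\rho'')\in\ball$. Hence $\lambda\rho'=u\rho$ with $0\le u\le1$, and $v=uv'+(1-u)v''$ holds $\rho$-a.e. This proves the inclusion $\subset$ in ii). Moreover
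\[
1\ge\lambda J(\nu)+(1-\lambda)J(\nu'')=J(\mu)+\frac\beta2\int_Xu(1-u)|v'-v''|^2\,d\rho .
\]
If $J(\mu)=1$, it follows that $J(\nu)=1$ and that $v'=v$ holds $\rho$-a.e. on $\{u>0\}$. This proves the inclusion $\subset$ in i). The opposite inclusion follows from \eqref{eq:linear} in the direction $\mu-\nu$.

Finally, let $J(\mu)<1$, and let $\nu=(u\rho,uv'\rho)\in\ball$ with $u$ bounded. Then $uv'\in L^2_\rho$. As $\tau\to0$,
\[
B\big(\mu+\tau(\mu-\nu)\big)=\frac12\int_X\frac{|(1+\tau)v-\tau uv'|^2}{1+\tau-\tau u}\,d\rho\ \longrightarrow\ B(\mu).
\]
The masses converge as well, so $\mu+\tau(\mu-\nu)\in\ball$ for small $\tau>0$.
\end{proof}

\begin{prop}\label{prop:finite}
Let $\mu=(\rho,m)\in\K$ be nonzero. Then $W(\mu)$ is finite-dimensional if and only if $\supp\rho$ is a network $G$. In that case the flow of $\mu$ is positive on every edge, and $W(\mu)=\spn K_G$.
\end{prop}

\begin{proof}
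Suppose that $G=\supp\rho$ is a network. By Lemma \ref{lem:flows}, $\mu=\mu_f$ for a nonnegative flow $f$. This flow is positive on every edge, since the support is all of $G$. Hence $K_G\subset W(\mu)$. Conversely, \eqref{eq:linear} shows that $W(\mu)\subset\spn K_G$.

Suppose now that $W:=W(\mu)$ is finite-dimensional, and let $\sigma$ be a lift of $\mu=(\rho,v\rho)$.

\smallskip
\noindent\textit{Claim:} $\mu_\gamma\in W$ for $\sigma$-a.e. $\gamma$.

\smallskip
\noindent\textit{Proof of Claim:} Let $Q$ be a Borel set of curves. The pair $\int_Q\mu_\gamma\,d\sigma$ belongs to $\calD$ and has the form $(\rho_Q,v\rho_Q)$ with $0\le\rho_Q\le\rho$. It therefore belongs to $W$. The space $W$ is weakly* closed and the predual of $\M$ is separable. So there are $\varphi_1,\varphi_2,\ldots\in C_0(X;\R^{1+d})$ whose common kernel in $\M$ is $W$. For every $k$ and $Q$ we have $\int_Q\langle\varphi_k,\mu_\gamma\rangle\,d\sigma=0$. Thus, for $\sigma$-a.e. $\gamma$, we have $\langle\varphi_k,\mu_\gamma\rangle=0$ for all $k$. This proves the claim.

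\smallskip
The set $P:=\{\gamma\in\AC^2(\olom):\mu_\gamma\in W\}$ is therefore nonempty. Choose $\gamma_1,\dots,\gamma_N\in P$ such that every $\mu_\gamma$ with $\gamma\in P$ is a linear combination of the $\mu_{\gamma_i}$. Let $G$ be the bundle they generate. Every $\gamma\in P$ satisfies $\gr\gamma=\supp\rho_\gamma\subset G$, so $\supp\rho\subset G$ by the claim. Since $\sum_i\rho_{\gamma_i}\le c\rho$ for some $c$, we get $\supp\rho=G$. Lemma \ref{lem:bundle} ii) and iii) now show that $\mu_\eta\in W$ for every path $\eta$ of $G$.

Fix $i,j$. For a connected component $I$ of $\{\gamma_i\ne\gamma_j\}$, let $\eta_I$ be equal to $\gamma_j$ on $I$ and to $\gamma_i$ elsewhere. This is a path of $G$. The elements $\mu_{\eta_I}-\mu_{\gamma_i}$ of $W$ are nonzero and concentrated on the disjoint sets $I\times\olom$. They are thus linearly independent. Hence there are finitely many components, and $G$ is a network.
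\end{proof}

\subsection{Proof of Theorem \ref{thm:faces}}\label{subsec:prooffaces}
We prove the two inclusions separately.

\smallskip
\noindent\textit{Part 1: the listed sets are faces with the stated properties.}
Proposition \ref{prop:minimal} ii) gives $F(0,0)=\{(0,0)\}$. Let $G$ be any bundle. If a proper convex combination of two elements of $\ball$ lies in $K_G$, then both lie in $K_G$, because their densities are nonnegative. So $\widehat F_G$ is a face. Since $J$ is linear on $K_G$, the set $F_G$ is a face too, if it is nonempty.

Let $G$ be a network. By Lemma \ref{lem:flows}, $K_G$ is a convex cone of dimension $b(G)$, and $J$ is linear and nonnegative on it. Hence $\dim\widehat F_G=b(G)$. If $F_G\ne\emptyset$, then $J$ is positive on the relative interior of $K_G$, and so $\dim F_G=b(G)-1$.

If $\alpha>0$, the map $f\mapsto\mu_f/J(\mu_f)$ is a projective bijection from $P_G$ onto $F_G$. The polytope $P_G$ is the convex hull of the indicator functions of the paths. These take only the values $0$ and $1$, so each of them is a vertex.

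\smallskip
\noindent\textit{Part 2: there are no other finite-dimensional faces.}
Let $F=F(\mu)$ be finite-dimensional, with $\mu=(\rho,m)\ne(0,0)$. If $\nu\in W(\mu)$ and $\Lambda(\nu)=0$, then $\mu\pm\tau\nu\in F$ for small $\tau$, by \eqref{eq:linear}. So $\dim W(\mu)\le\dim F+1$. By Proposition \ref{prop:finite}, $G:=\supp\rho$ is a network and $W(\mu)\cap\K=K_G$. Proposition \ref{prop:minimal} gives $F=F_G$ if $J(\mu)=1$, and $F=\widehat F_G$ if $J(\mu)<1$. \qed

\begin{rem}
We have $b(G)=1$ exactly when $G$ is the graph of one curve, which recovers \cite[Theorem 6]{bcfr}. Now let $\alpha>0$, and let $G$ be generated by two distinct curves $\gamma,\eta$. If $\{\gamma\ne\eta\}$ has $k$ components, then $P_G$ is a $k$-dimensional cube, since the mass can be divided freely between the two curves on each component. If there are infinitely many components, the two extremal points lie in no common finite-dimensional face. In particular, they are joined by an edge of $\ball$ if and only if $\{\gamma\ne\eta\}$ is an interval.
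\end{rem}

\section{Characterization of exposed faces}\label{sec:exposed}

In inverse problems the measurements usually act on the density alone, and so do the dual variables. We therefore consider the spaces of potentials
\[
\V_q:=L^q(0,1;C(\olom)),\quad1\le q<\infty,\qquad\text{and}\qquad C(\olx).
\]
For $w\in\V_1$ and $\mu=(\rho,m)\in\K$ we write $\langle w,\mu\rangle:=\int_0^1\int_{\olom}w(t,x)\,d\rho_t(x)\,dt$. A face is \emph{exposed} by $w$ if it is the set of maximizers of $\langle w,\cdot\rangle$ in $\ball$. The faces $\{(0,0)\}$ and $\widehat F_G$ are exposed by $-1$ and by $-\dist(\cdot,G)$, respectively. It remains to study $F_G$.

Unless stated otherwise, the generating curves are extended to even, $2$-periodic functions on $\R$. The extensions are symmetric about both $0$ and $1$.

\begin{definition}[Jointly vanishing mean oscillation]\label{def:coherent}
Let $\gamma_1,\dots,\gamma_N\in\AC^2(\R^d)$. A nondegenerate compact interval $I\subset\R$ is \emph{admissible} for $(i,j)$ if $\min_I|\gamma_i-\gamma_j|\le|I|$. Define $\omega(r)\ge0$ by
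\[
\omega(r)^2:=\sup\ \min_{p\in\R^d}\frac1{|I|}\int_I\big(|\dot\gamma_i-p|^2+|\dot\gamma_j-p|^2\big)\,dt,
\]
where the supremum is over all $i,j$, possibly equal, and all intervals $I$ admissible for $(i,j)$ with $|I|\le r$. The velocities have \emph{jointly vanishing mean oscillation} if $\omega(r)\to0$ as $r\to0$.
\end{definition}

For $N=1$ this says that the derivative of the extended curve belongs to Sarason's space $\mathrm{VMO}$ \cite{sarason}.

\begin{thm}\label{thm:exposed}
Let $\alpha\ge0$, $\beta>0$, and let $G$ be the bundle generated by $\gamma_1,\dots,\gamma_N$. Assume $F_G\ne\emptyset$.
\begin{itemize}
\item[i)] Let $1\le q<\infty$. Then $F_G$ is exposed by an element of $\V_q$ if and only if $\dot\gamma_i\in L^{2q}(0,1;\R^d)$ for all $i$. In particular, $F_G$ is always exposed by an element of $\V_1$.
\item[ii)] If the velocities have jointly vanishing mean oscillation, then $F_G$ is exposed by an element of $C(\olx)$. The converse holds if $\Omega$ is convex or if $G\subset[0,1]\times\Omega$.
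\end{itemize}
\end{thm}

\begin{rem}
For curves in $C^1([0,1];\R^d)$, Definition \ref{def:coherent} requires exactly that $\dot\gamma_i(0)=\dot\gamma_i(1)=0$, and that $\dot\gamma_i(t)=\dot\gamma_j(t)$ whenever $\gamma_i(t)=\gamma_j(t)$. Let $\alpha>0$, and take two smooth curves in $\Omega$ that are at rest at both ends and cross transversally. Each of the two extremal points is exposed by a continuous potential. The face they generate is not, although it is exposed by an element of $\V_q$ for every finite $q$.
\end{rem}

\subsection{Reduction to a problem for curves}

For a potential $V$ we define the action
\[
\Act_V(\eta):=\int_0^1\Big(\frac12|\dot\eta(t)|^2+V(t,\eta(t))\Big)dt .
\]

\begin{lem}\label{lem:reduction}
Let $G$ be as in Theorem \ref{thm:exposed}, and let $\V$ be $\V_q$ or $C(\olx)$. The following are equivalent.
\begin{itemize}
\item[a)] $F_G$ is exposed by an element of $\V$.
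\item[b)] Some $w\in\V$ satisfies $\langle w,\cdot\rangle\le J$ on $\K$, with equality at each $\mu_{\gamma_i}$.
\item[c)] Some $V\in\V$ satisfies $\Act_V\ge0$ on $\AC^2(\olom)$ and $\Act_V(\gamma_i)=0$ for all $i$.
\item[d)] Some $w\in\V$ satisfies $\langle w,\cdot\rangle\le J$ on $\K$, with equality exactly on $K_G$.
\end{itemize}
\end{lem}

\begin{proof}
Assume a). The maximum is positive because $(0,0)\notin F_G$, and we normalize it to one. By homogeneity, $\langle w,\cdot\rangle\le J$ on $\K$, with equality on the positive multiples of elements of $F_G$. If $\mu\in F_G$, then $\mu$ and $\mu+\mu_{\gamma_i}$ are such multiples. Since $J$ is linear on $K_G$, b) follows.

If $w=\alpha-\beta V$, then $J(\mu_\eta)-\langle w,\mu_\eta\rangle=\beta\Act_V(\eta)$. So b) implies c).

Assume c), and put $w:=\alpha-\beta V$. By \eqref{eq:lift}, $J-\langle w,\cdot\rangle$ is nonnegative on $\K$. It is linear on $K_G$ and vanishes at $\sum_i\mu_{\gamma_i}$. By Lemma \ref{lem:bundle} iii) it vanishes at $\mu_\eta$ for every path $\eta$, and by Lemma \ref{lem:bundle} i) it vanishes on $K_G$. Thus $w-\dist(\cdot,G)$ satisfies d). Finally, d) clearly implies a).
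\end{proof}

We now collect the tools for constructing $V$. The constructions take place on $[0,1]\times\R^d$ and do not involve $\Omega$. \emph{In them we may assume $d\ge2$}: if $d=1$, we identify $\R$ with $\R\times\{0\}\subset\R^2$ and restrict the resulting potential. We write
\[
U:=([0,1]\times\R^d)\setminus G,\qquad\Ham\phi:=\de_t\phi+\tfrac12|\nabla\phi|^2 .
\]
The next lemma is the classical calibration argument. It requires the calibration only on $U$.

\begin{lem}\label{lem:calibration}
Let $d\ge2$. Let $V\colon[0,1]\times\R^d\to\R$ be measurable in $t$ and continuous in $x$, with $\sup_{|x|\le R}|V(\cdot,x)|\in L^1(0,1)$ for every $R$. Let $\phi\colon U\to\R$ have the following properties:
\begin{itemize}
\item[i)] for a.e. $t$, $\Ham\phi(t,x)=V(t,x)$ whenever $(t,x)\in U$;
\item[ii)] for every $\eta\in\AC^2(\R^d)$ with graph in $U$, the function $t\mapsto\phi(t,\eta(t))$ is absolutely continuous, with derivative $\de_t\phi+\nabla\phi\cdot\dot\eta$ a.e.;
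\item[iii)] $\phi(0,\cdot)$ and $\phi(1,\cdot)$ are equal to constants $\kappa_0$ and $\kappa_1$.
\end{itemize}
Then $\Act_V\ge\kappa_1-\kappa_0$ on $\AC^2(\R^d)$.
\end{lem}

\begin{proof}
If the graph of $\eta$ lies in $U$, integrate the inequality $\de_t\phi+\nabla\phi\cdot\dot\eta\le\Ham\phi+\frac12|\dot\eta|^2$. For general $\eta$, the graph of $\eta+y$ lies in $U$ unless $y\in\bigcup_i(\gamma_i-\eta)([0,1])$. This set has finite length, so it is Lebesgue negligible in $\R^d$. Let $y\to0$ outside it and use dominated convergence.
\end{proof}

Fix an even function $\theta\in C_c^\infty(-1,1)$ with $\theta\ge0$ and $\int\theta=1$. For $f\in L^1_{\rm loc}(\R)$ and $r>0$ put $f^r(t):=\int f(t+rs)\theta(s)\,ds$. This is a smooth function of $(r,t)$. Differentiating the kernel gives, for every constant $p$,
\begin{equation}\label{eq:moll}
|f^r(t)-p|+r|\de_tf^r(t)|+r|\de_rf^r(t)|\le\frac Cr\int_{t-r}^{t+r}|f-p|\,ds .
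\end{equation}
By the symmetry of the extended curves,
\begin{equation}\label{eq:ends}
\dot\gamma_i^r(0)=\dot\gamma_i^r(1)=0 .
\end{equation}
Given positive functions $r_1,\dots,r_N$ on $U$, we put $r_*:=\min_jr_j$ and use the partition of unity $\chi_i:=r_i^{-2}/\sum_jr_j^{-2}$. For any directional derivative $D$,
\begin{equation}\label{eq:chi}
\chi_i\le\Big(\frac{r_*}{r_i}\Big)^2,\qquad D\chi_i=2\chi_i\sum_j\chi_j\Big(\frac{Dr_j}{r_j}-\frac{Dr_i}{r_i}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:exposed} i)}
We work with condition c) of Lemma \ref{lem:reduction}.

\smallskip
\noindent\textit{Part 1: sufficiency.}
Assume $\dot\gamma_i\in L^{2q}$ for all $i$. On $U$ define
\[
r_i(t,x):=|x-\gamma_i(t)|,\qquad\phi_i(t,x):=\dot\gamma_i^{\,r_i(t,x)}(t)\cdot(x-\gamma_i(t)),\qquad\phi:=\sum_i\chi_i\phi_i .
\]
Then $\phi$ is a smooth function of $t$ and of the nonzero vectors $x-\gamma_i(t)$. Hence it has property ii) of Lemma \ref{lem:calibration}. By \eqref{eq:ends} it has property iii), with $\kappa_0=\kappa_1=0$.

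Let $T\subset(0,1)$ be the set of common Lebesgue points $t$ of the $\dot\gamma_i$ at which $\gamma_i(t)=\gamma_j(t)$ implies $\dot\gamma_i(t)=\dot\gamma_j(t)$. It has full measure by \eqref{eq:locality}. Set
\[
g(t):=1+\sum_i\sup_{r>0}\frac1{2r}\int_{t-r}^{t+r}|\dot\gamma_i|\,ds .
\]
The Hardy--Littlewood maximal theorem and periodicity give $g\in L^{2q}(0,1)$. For $t\in T$ we have $g(t)<\infty$, $|\dot\gamma_i(t)|\le g(t)$, $|\nabla r_i|=1$ and $|\de_tr_i|\le g$. Moreover
\begin{equation}\label{eq:phii}
\begin{aligned}
\nabla\phi_i&=\dot\gamma_i^r+\big(\de_r\dot\gamma_i^r\cdot(x-\gamma_i)\big)\nabla r_i,\\
\de_t\phi_i&=-\dot\gamma_i^r\cdot\dot\gamma_i+\de_t\dot\gamma_i^r\cdot(x-\gamma_i)+\big(\de_r\dot\gamma_i^r\cdot(x-\gamma_i)\big)\de_tr_i,
\end{aligned}
\end{equation}
where the right-hand sides are evaluated at $r=r_i$. From \eqref{eq:moll} with $p=0$, and from \eqref{eq:chi},
\[
|\phi_i|\le Cg\,r_i,\quad|\nabla\phi_i|\le Cg,\quad|\de_t\phi_i|\le Cg^2,\quad r_i|\nabla\chi_i|\le4\frac{r_*}{r_i},\quad r_i|\de_t\chi_i|\le4g\frac{r_*}{r_i}.
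\]
Therefore $V:=\Ham\phi$ satisfies $|V(t,x)|\le Cg(t)^2$ for $t\in T$. It is continuous in $x$ away from the points $\gamma_i(t)$.

Fix $t\in T$ and an index $l$. Put $S:=\{i:\gamma_i(t)=\gamma_l(t)\}$ and $p:=\dot\gamma_l(t)$, and let $x\to\gamma_l(t)$. For $i\in S$, the point $t$ is a Lebesgue point of $\dot\gamma_i$ with value $p$. So \eqref{eq:moll} and \eqref{eq:phii} give
\[
\nabla\phi_i\to p,\qquad\de_t\phi_i\to-|p|^2 .
\]
For $i\notin S$, \eqref{eq:chi} shows that $\chi_i=O(r_*^2)$ and that the first derivatives of $\chi_i$ are $O(r_*)$. For $i,j\in S$, the functions $r_i$ and $r_j$ agree at time $t$ together with their first derivatives. Hence, for $i\in S$, only the indices $j\notin S$ contribute to the sum in \eqref{eq:chi}, and the first derivatives of $\chi_i$ are again $O(r_*)$. We conclude that $\nabla\phi\to p$ and $\de_t\phi\to-|p|^2$.

Thus $V(t,\cdot)$ extends continuously to $\R^d$, with
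\[
V(t,\gamma_l(t))=-\tfrac12|\dot\gamma_l(t)|^2\qquad\text{for all }l.
\]
Put $V(t,\cdot):=0$ for $t\notin T$. Then $V$ is measurable in $t$ and $|V|\le Cg^2$, so its restriction to $\olx$ lies in $\V_q$. We have $\Act_V(\gamma_l)=0$ for all $l$, and $\Act_V\ge0$ by Lemma \ref{lem:calibration}.

\smallskip
\noindent\textit{Part 2: necessity.}
There is nothing to prove for $q=1$. Let $q>1$, let $V\in\V_q$ satisfy c), and fix $\gamma=\gamma_i$. In this part only, we extend $\gamma$ to $\R$ by its values at the endpoints. We extend $u:=|\dot\gamma|$ and $h(t):=\max_x|V(t,x)|$ by zero.

Let $I\subset\R$ be a compact interval and $u_I$ the mean of $u$ on $I$. Let $\eta$ agree with $\gamma$ outside $I$, and with the constant speed reparametrization of $\gamma|_I$ on $I$. It takes values in $\olom$, and so
\[
0\le\Act_V(\eta|_{[0,1]})-\Act_V(\gamma)\le\frac12\int_I(u_I^2-u^2)\,dt+2\int_Ih\,dt .
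\]
This says that $\int_I|u-u_I|^2\le4\int_Ih$. Consequently
\[
u^\#(t):=\sup_{I\ni t}\frac1{|I|}\int_I|u-u_I|\ \le\ 2\Big(\sup_{I\ni t}\frac1{|I|}\int_Ih\Big)^{1/2}.
\]
The right-hand side belongs to $L^{2q}(\R)$ by the maximal theorem. By the theorem of Fefferman and Stein \cite[Theorem 5]{fs}, if $u\in L^2(\R)$ and $u^\#\in L^s(\R)$ with $2\le s<\infty$, then $u\in L^s(\R)$. Hence $u\in L^{2q}$. \qed

\subsection{Proof of Theorem \ref{thm:exposed} ii)}
Again we work with condition c) of Lemma \ref{lem:reduction}.

\smallskip
\noindent\textit{Part 1: sufficiency.}
Assume $\omega(r)\to0$ as $r\to0$. Then $\omega$ is bounded: on intervals whose length is bounded below, take $p=0$ and use periodicity. Below, $\eps(\cdot)$ denotes a bounded nondecreasing function on $[0,\infty)$ with $\eps(0)=\eps(0+)=0$. Like the constant $C$, it depends only on the curves and may change from line to line. For $z=(t,x)$ we write
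\[
d_i(z):=|x-\gamma_i(t)|,\qquad\delta_{ij}(t):=|\gamma_i(t)-\gamma_j(t)| .
\]
We shall calibrate each curve separately, match the calibrations by adding functions of time, and then glue them.

\smallskip
\noindent\textit{Step 1: a regularized distance.}
We define it by an implicit equation, in the manner of \cite{lieberman}. Since $\int s\theta(s)\,ds=0$, for every $p$ we have
\[
\de_r\gamma_i^r(t)=\int(\dot\gamma_i(t+rs)-p)\,s\theta(s)\,ds .
\]
Hence $|\de_r\gamma_i^r|\le C\omega(2r)\le L/2$ for some constant $L\ge2$. If $x\ne\gamma_i(t)$, the equation
\[
|x-\gamma_i^r(t)|=Lr
\]
therefore has a unique solution $r=r_i(t,x)>0$, and
\begin{equation}\label{eq:comparable}
r_i\le d_i\le2Lr_i .
\end{equation}
By the implicit function theorem, $r_i$ is smooth off the graph of $\gamma_i$. If $\xi$ is the unit vector in the direction of $x-\gamma_i^r(t)$, then $(L+\xi\cdot\de_r\gamma_i^r)\,dr_i=\xi\cdot(dx-\dot\gamma_i^r\,dt)$ at $r=r_i$. Setting $v_i(t,x):=\dot\gamma_i^{\,r_i(t,x)}(t)$, we obtain
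\begin{equation}\label{eq:transport}
|\nabla r_i|\le1,\qquad\de_tr_i+v_i\cdot\nabla r_i=0 .
\end{equation}

\smallskip
\noindent\textit{Step 2: a calibration for each curve.}
Let $E_i(t):=\frac12\int_0^t|\dot\gamma_i|^2\,ds$ and
\[
\Phi_i(r,t,x):=E_i^r(t)+\dot\gamma_i^r(t)\cdot(x-\gamma_i^r(t)).
\]
Define $\phi_i(t,x):=\Phi_i(r_i(t,x),t,x)$ off the graph of $\gamma_i$, and $\phi_i(t,\gamma_i(t)):=E_i(t)$. By symmetry $E_i^r(0)=0$ and $E_i^r(1)=E_i(1)$. Together with \eqref{eq:ends}, this gives
\begin{equation}\label{eq:phiends}
\phi_i(0,\cdot)=0,\qquad\phi_i(1,\cdot)=E_i(1).
\end{equation}
Direct differentiation yields $\nabla\Phi_i=\dot\gamma_i^r$ and
\begin{align*}
\de_t\Phi_i+\tfrac12|\dot\gamma_i^r|^2&=\frac12\int|\dot\gamma_i(t+rs)-\dot\gamma_i^r(t)|^2\,\theta(s)\,ds+\de_t\dot\gamma_i^r\cdot(x-\gamma_i^r),\\
\de_r\Phi_i&=\frac12\int|\dot\gamma_i(t+rs)-\dot\gamma_i^r(t)|^2\,s\theta(s)\,ds+\de_r\dot\gamma_i^r\cdot(x-\gamma_i^r).
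\end{align*}
At $r=r_i$ we have $|x-\gamma_i^r|=Lr$. By \eqref{eq:moll}, both expressions are then bounded in absolute value by $C\omega(2r_i)$. Now $\nabla\phi_i=v_i+\de_r\Phi_i\nabla r_i$, and \eqref{eq:transport} gives
\[
\Ham\phi_i=\de_t\Phi_i+\tfrac12|v_i|^2+\tfrac12(\de_r\Phi_i)^2|\nabla r_i|^2 .
\]
Therefore, off the graph of $\gamma_i$,
\begin{equation}\label{eq:single}
|\nabla\phi_i-v_i|+|\Ham\phi_i|\le\eps(r_i).
\end{equation}

\smallskip
\noindent\textit{Step 3: comparison of two curves.}
We claim that there is $C_0\ge1$ such that
\begin{align}
\delta_{ij}(s)&\le C_0\big(\delta_{ij}(t)+|s-t|\big)&&\text{for all }s,t,\label{eq:slow}\\
|v_i-v_j|&\le\eps(r_i)\,(r_i/r_j)^{1/2}&&\text{wherever }0<r_j\le r_i.\label{eq:velocities}
\end{align}
We also claim that, for $z=(t,x)$, $z'=(t',x')$ and $R:=|t-t'|+d_i(z)+d_j(z)+d_i(z')+d_j(z')$,
\begin{equation}\label{eq:flat}
|(\phi_i-\phi_j)(z)-(\phi_i-\phi_j)(z')|\le\eps(R)R .
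\end{equation}
In each case we use an interval $I=[t-R,t+R]$ that is admissible for $(i,j)$, and the vector $p$ that attains the minimum in Definition \ref{def:coherent}. The case $R=0$ is trivial.

For \eqref{eq:slow}, take $R=\delta_{ij}(t)+|s-t|$ and note that $\int_I|\dot\gamma_i-\dot\gamma_j|\le C\omega(2R)R$.

For \eqref{eq:velocities}, take $R=2Lr_i$. The interval is admissible by \eqref{eq:comparable}. By \eqref{eq:moll} and the Cauchy--Schwarz inequality, both $|v_i-p|$ and $|v_j-p|$ are at most $C\omega(2R)(R/r_j)^{1/2}$.

For \eqref{eq:flat}, put $\ell(t,x):=p\cdot x-\frac12|p|^2t$ and $e_i(s):=E_i(s)-\ell(s,\gamma_i(s))$. Then
\[
\dot e_i=\tfrac12|\dot\gamma_i-p|^2,\qquad\Phi_i-\ell=e_i^r+(\dot\gamma_i^r-p)\cdot(x-\gamma_i^r).
\]
By \eqref{eq:comparable}, the intervals of mollification used at $z$ and at $z'$ lie in $I$. So at each of these two points, whether or not it lies on the graph of $\gamma_i$, the function $\phi_i-\ell$ differs from the number $e_i(t)$ by at most
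\[
\frac12\int_I|\dot\gamma_i-p|^2+CL\int_I|\dot\gamma_i-p|\le\eps(R)R .
\]
The same holds for $j$, with the same $\ell$. Subtracting gives \eqref{eq:flat}.

\smallskip
\noindent\textit{Step 4: matching the calibrations.}
We construct $k_1,\dots,k_N\in C^1([0,1])$ such that the functions $\psi_i(t,x):=\phi_i(t,x)+k_i(t)$ satisfy, for all $i,j$,
\begin{equation}\label{eq:match}
|\psi_i-\psi_j|\le\eps(d_i+d_j)\,(d_i+d_j)\ \text{ on }[0,1]\times\R^d,\qquad\psi_i=\psi_j\ \text{ for }t\in\{0,1\}.
\end{equation}
First note that \eqref{eq:match} for a pair $(i,j)$ implies
\begin{equation}\label{eq:kdot}
|\dot k_i(t)-\dot k_j(t)|\le\eps(\delta_{ij}(t)).
\end{equation}
Indeed, suppose $\delta_{ij}(t)=0$. Apply \eqref{eq:flat} and \eqref{eq:match} at the points $(t,\gamma_i(t))$ and $(s,\gamma_i(s))$, and use \eqref{eq:slow}. This gives $(k_i-k_j)(s)-(k_i-k_j)(t)=o(|s-t|)$. So the continuous function $\dot k_i-\dot k_j$ vanishes on $\{\delta_{ij}=0\}$, and \eqref{eq:kdot} follows by compactness.

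Set $k_1:=0$, and suppose that \eqref{eq:match} holds for all indices less than $n$. Let $\delta:=\min_{j<n}\delta_{jn}$, and let $j(t)$ be an index attaining this minimum at $t$. Note that $\delta$ also satisfies \eqref{eq:slow}. Define
\[
g_j(t):=(\psi_j-\phi_n)(t,\gamma_n(t)),\qquad g(t):=g_{j(t)}(t),\qquad\pi(t):=\dot k_{j(t)}(t).
\]
Let $s,t\in[0,1]$, $R:=|s-t|+\delta(t)$, $j:=j(t)$ and $l:=j(s)$. By \eqref{eq:slow}, $\delta_{ln}(s)\le\delta_{jn}(s)\le C_0R$, and hence $\delta_{jl}(s)\le2C_0R$. From \eqref{eq:match} and \eqref{eq:flat}, respectively, we get
\[
|g_l(s)-g_j(s)|\le\eps(R)R,\qquad|g_j(s)-g_j(t)-k_j(s)+k_j(t)|\le\eps(R)R .
\]
Using the uniform continuity of $\dot k_j$ and \eqref{eq:kdot}, we deduce
\begin{equation}\label{eq:jet}
|g(s)-g(t)-\pi(t)(s-t)|\le\eps(R)R,\qquad|\pi(s)-\pi(t)|\le\eps(R).
\end{equation}

Choose $0<\kappa\le1/(2C_0)$ with $\kappa\max\delta\le1$. By Zorn's lemma, there is a maximal set $Z$ with $\{0,1\}\subset Z\subset[0,1]$ and
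\[
|s-t|\ge\kappa\max\{\delta(s),\delta(t)\}\qquad\text{for all distinct }s,t\in Z .
\]
Since $\delta$ is continuous, the closure of $Z$ has the same property. Thus $Z$ is compact. For distinct $s,t\in Z$ we have $R\le(1+1/\kappa)|s-t|$. So the two quantities in \eqref{eq:jet} are $o(|s-t|)$ and $o(1)$, uniformly on $Z$ as $|s-t|\to0$. These are the hypotheses of Whitney's extension theorem \cite{whitney}, which provides $k_n\in C^1([0,1])$ with $k_n=g$ and $\dot k_n=\pi$ on $Z$.

Let $t\in[0,1]\setminus Z$. By maximality and \eqref{eq:slow}, some $s\in Z$ satisfies
\[
|s-t|<\kappa\max\{\delta(s),\delta(t)\}\le\tfrac12\big(\delta(t)+|s-t|\big).
\]
Hence $|s-t|\le\delta(t)$ and $\delta(s)\le2C_0\delta(t)$. We compare \eqref{eq:jet}, with base point $s$, with the Taylor expansion of $k_n$ at $s$. This gives
\[
|k_n(t)-g(t)|\le\eps(\delta(t))\,\delta(t),
\]
which trivially holds on $Z$ as well. For $j<n$, the induction hypothesis gives $|g_j-g|\le\eps(\delta_{jn})\delta_{jn}$. Therefore
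\[
|(\psi_j-\psi_n)(t,\gamma_n(t))|=|g_j(t)-k_n(t)|\le\eps(\delta_{jn}(t))\,\delta_{jn}(t).
\]
Now apply \eqref{eq:flat} to $(t,x)$ and $(t,\gamma_n(t))$, and use $\delta_{jn}\le d_j+d_n$. We obtain the inequality in \eqref{eq:match} for the pair $(j,n)$. For $t\in\{0,1\}\subset Z$, the functions $\psi_n(t,\cdot)$ and $\psi_{j(t)}(t,\cdot)$ agree at $\gamma_n(t)$, and both are constant by \eqref{eq:phiends}. This completes the induction.

\smallskip
\noindent\textit{Step 5: gluing.}
Form the partition of unity $\chi_i$ from the functions $r_i$ of Step 1, and put $\phi:=\sum_i\chi_i\psi_i\in C^1(U)$. Define
\[
V:=\Ham\phi\ \text{ on }U,\qquad V(t,\gamma_i(t)):=\dot k_i(t).
\]
By \eqref{eq:kdot}, the restriction of $V$ to $G$ is well defined and continuous. To prove that $V$ is continuous on $[0,1]\times\R^d$, let $z\in U$ tend to $z_0=(t_0,x_0)\in G$. Set $S:=\{i:\gamma_i(t_0)=x_0\}$. Then $r_i\to0$ for $i\in S$, and $r_*/r_i\to0$ for $i\notin S$. In both cases
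\begin{equation}\label{eq:small}
\eps(r_i)\,r_*/r_i\to0 .
\end{equation}

At the point $z$, choose $l$ with $r_l=r_*$, and let $D:=\de_t+v_l\cdot\nabla$. By \eqref{eq:transport} and \eqref{eq:velocities},
\[
|Dr_j|=|(v_l-v_j)\cdot\nabla r_j|\le C(r_j/r_*)^{1/2}.
\]
So \eqref{eq:chi} gives $|D\chi_i|+|\nabla\chi_i|\le C\chi_i/r_*\le Cr_*/r_i^2$. From \eqref{eq:match}, \eqref{eq:comparable}, \eqref{eq:single} and \eqref{eq:velocities} we also have
\[
|\psi_i-\psi_l|\le\eps(r_i)r_i,\qquad|\nabla\psi_i-v_l|\le\eps(r_i)(r_i/r_*)^{1/2}.
\]
By \eqref{eq:small}, each of the following quantities thus tends to zero:
\begin{equation}\label{eq:errors}
|\psi_i-\psi_l|\big(|D\chi_i|+|\nabla\chi_i|\big),\qquad\chi_i|\nabla\psi_i-v_l|,\qquad\chi_i|\nabla\psi_i-v_l|^2,\qquad\chi_i|\Ham\phi_i| .
\end{equation}
In particular,
\[
\nabla\phi-v_l=\sum_i\chi_i(\nabla\psi_i-v_l)+\sum_i(\psi_i-\psi_l)\nabla\chi_i\to0 .
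\]
Every $C^1$ function $f$ satisfies $\Ham f=Df+\frac12|\nabla f-v_l|^2-\frac12|v_l|^2$. Applying this to $\phi$ and to each $\psi_i$ yields
\[
\Ham\phi=\sum_i\chi_i\Big(\dot k_i+\Ham\phi_i-\frac12|\nabla\psi_i-v_l|^2\Big)+\sum_i(\psi_i-\psi_l)D\chi_i+\frac12|\nabla\phi-v_l|^2 .
\]
By \eqref{eq:errors}, the right-hand side equals $\sum_i\chi_i\dot k_i+o(1)$. Since $\chi_i\to0$ for $i\notin S$, and $\dot k_i\to V(z_0)$ for $i\in S$, we conclude that $V(z)\to V(z_0)$.

Finally, by \eqref{eq:phiends} and \eqref{eq:match}, the functions $\phi(0,\cdot)$ and $\phi(1,\cdot)$ equal the constants $\kappa_0=k_i(0)$ and $\kappa_1=E_i(1)+k_i(1)$, which do not depend on $i$. Lemma \ref{lem:calibration} gives $\Act_V\ge\kappa_1-\kappa_0$, while
\[
\Act_V(\gamma_i)=E_i(1)+k_i(1)-k_i(0)=\kappa_1-\kappa_0 .
\]
So the continuous potential $V-(\kappa_1-\kappa_0)$ satisfies c).

\medskip
\noindent\textit{Part 2: necessity.}
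We exchange the tails of two minimizers, as in Mather's crossing lemma \cite{mather}. Let $V\in C(\olx)$ satisfy c), and extend it to an even, $2$-periodic function of $t$. On any interval with integer endpoints, every curve in $\olom$ then has nonnegative action, and each $\gamma_i$ has zero action.

Let $I=[a,b]$ be admissible for $(i,j)$. Consider the curve that follows $\gamma_i$ up to time $a$, moves affinely to $\gamma_j(b)$, and then follows $\gamma_j$. Consider also the curve obtained by exchanging $i$ and $j$. Under either assumption in the theorem, both curves stay in $\olom$ when $|I|$ is small. The sum of their actions on $I$ is therefore at least that of $\gamma_i$ and $\gamma_j$.

As $|I|\to0$, the four curves lie on $I$ in a set of vanishing diameter. So the potential terms differ by $o(|I|)$. Here and below, the error terms are uniform in the position of $I$. Let $h:=\gamma_i-\gamma_j$, and let $p_i,p_j$ be the means of $\dot\gamma_i,\dot\gamma_j$ on $I$. Expanding the kinetic terms, we find
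\begin{equation}\label{eq:exchange}
\int_I\big(|\dot\gamma_i-p_i|^2+|\dot\gamma_j-p_j|^2\big)\,dt\le\frac{2\,h(a)\cdot h(b)}{|I|}+o(|I|).
\end{equation}
For $i=j$ every interval is admissible, and \eqref{eq:exchange} becomes
\begin{equation}\label{eq:vmo}
\int_I|\dot\gamma_i-p_i|^2\,dt=o(|I|).
\end{equation}

Now let $I_0$ be admissible for $(i,j)$, with $|I_0|=r$. Choose $t_0\in I_0$ with $|h(t_0)|\le r$. Fix $\lambda\ge1$ and take $I:=[t_0-\lambda r,t_0+\lambda r]$, which contains $I_0$ and is admissible. We have $h(b)-h(a)=2\lambda r(p_i-p_j)$, and \eqref{eq:vmo} gives $h(a)+h(b)=2h(t_0)+o(r)$ as $r\to0$. By \eqref{eq:exchange},
\[
-o(r^2)\le h(a)\cdot h(b)=\tfrac14|h(a)+h(b)|^2-\tfrac14|h(b)-h(a)|^2\le r^2+o(r^2)-\lambda^2r^2|p_i-p_j|^2 .
\]
Thus $|p_i-p_j|^2\le\lambda^{-2}+o(1)$. Using \eqref{eq:vmo} once more,
\[
\frac1r\int_{I_0}\big(|\dot\gamma_i-p_i|^2+|\dot\gamma_j-p_i|^2\big)\,dt\le\frac2{\lambda^2}+o(1).
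\]
Hence $\limsup_{r\to0}\omega(r)^2\le2/\lambda^2$, and we let $\lambda\to\infty$. \qed

\section{Application to sparse solutions of inverse problems}\label{sec:application}

From now on $\alpha,\beta>0$. Let $H$ be a finite-dimensional Hilbert space, let $A\colon\spn\K\to H$ be linear, and let $\mathcal F\colon H\to\R\cup\{+\infty\}$ be convex. We consider the problem
\begin{equation}\label{eq:problem}
\min_{\mu\in\K}\ J(\mu)+\mathcal F(A\mu),
\end{equation}
and assume that the objective is not identically $+\infty$. Its set of solutions $\mathcal S$ is convex.

The proof of \cite[Theorem 10]{bcfr} shows that $\mathcal S$ has an extremal point under the following further assumptions: $\mathcal F$ is lower semicontinuous and bounded below, and $A$ depends only on $\rho$ and is sequentially continuous for weak* convergence of $\rho_t$ at every time. That theorem represents such a point by at most $\dim H$ curves. The next result also controls how the curves meet. It applies the principle of \cite{boyer} that extremal solutions lie in faces of low dimension.

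\begin{thm}\label{thm:sparse}
Let $\mu=(\rho,m)$ be a nonzero extremal point of $\mathcal S$. Then $G:=\supp\rho$ is a network, $A$ is injective on $\spn K_G$, and
\[
b(G)\le\rank A\le\dim H .
\]
Moreover $\mu$ is a positive combination of at most $b(G)$ pairs $\mu_\eta$, where each $\eta$ is a path of $G$.
\end{thm}

For example, suppose that $\mu$ is a positive combination of $p$ curves, any two of which meet only finitely often. Let $n_z$ be the number of these curves passing through a meeting point $z\in X$. Counting the edges in \eqref{eq:b} by their starting points, we obtain
\[
b(G)=p+\sum_z(n_z-1)\le\dim H .
\]
Thus a simple crossing counts as much as an additional curve. Theorem \ref{thm:exposed} yields the following converse.

\begin{thm}\label{thm:converse}
Let $\mu=(\rho,m)\in\K$ be nonzero and let $M\ge1$. Let $\V=\V_q$ with $1\le q<\infty$, or let $\V=C(\olx)$ and $\Omega$ be convex. The following are equivalent.
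\begin{itemize}
\item[a)] There are $w_1,\dots,w_M\in\V$ and $y\in\R^M$ such that $\mu$ is the unique minimizer in $\K$ of
\[
\mathcal T(\nu):=J(\nu)+\frac12\sum_{k=1}^M\big(\langle w_k,\nu\rangle-y_k\big)^2 .
\]
\item[b)] The support of $\rho$ is a network $G$ with $b(G)\le M$. The velocities of its generating curves belong to $L^{2q}$ if $\V=\V_q$, and have jointly vanishing mean oscillation if $\V=C(\olx)$.
\end{itemize}
\end{thm}

For $q=1$, the condition on the velocities holds automatically.

\subsection{Proofs of Theorems \ref{thm:sparse} and \ref{thm:converse}}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\nu\in W(\mu)$ satisfy $A\nu=0$. By \eqref{eq:linear}, replacing $\mu$ by $\mu+\tau\nu$ changes the objective by $\tau\Lambda(\nu)$ for small $|\tau|$. Minimality gives $\Lambda(\nu)=0$. Hence $\mu\pm\tau\nu\in\mathcal S$, and extremality gives $\nu=0$. So $A$ is injective on $W(\mu)$, and $\dim W(\mu)\le\rank A$. Proposition \ref{prop:finite} and Lemma \ref{lem:flows} give the first assertions. The last one is Carath\'eodory's theorem for the cone $K_G$, which has dimension $b(G)$ and is generated by the paths.
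\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Assume a). By Theorem \ref{thm:sparse}, $G=\supp\rho$ is a network with $b(G)\le M$. Put
\[
w:=\sum_k(y_k-\langle w_k,\mu\rangle)w_k\in\V .
\]
For $\nu\in\K$ and $\tau>0$, subadditivity of $J$ gives
\[
0\le\mathcal T(\mu+\tau\nu)-\mathcal T(\mu)\le\tau\big(J(\nu)-\langle w,\nu\rangle\big)+O(\tau^2).
\]
So $\langle w,\cdot\rangle\le J$ on $\K$. Differentiating $\mathcal T(s\mu)$ at $s=1$ gives equality at $\mu$. Since the flow of $\mu$ is positive on every edge, $\mu-\tau\mu_{\gamma_i}\in K_G$ for each generating curve $\gamma_i$ and small $\tau>0$. By linearity on $K_G$, equality also holds at each $\mu_{\gamma_i}$. Now b) follows from Lemma \ref{lem:reduction} and Theorem \ref{thm:exposed}.

Assume b). By Theorem \ref{thm:exposed}, there is $w_1\in\V$ as in Lemma \ref{lem:reduction} d). It defines a nonzero functional on $\spn K_G$, because $\langle w_1,\mu\rangle=J(\mu)>0$. Continuous potentials separate the points of $\spn K_G$, by Lemma \ref{lem:bundle} ii). Since $b(G)\le M$, we can choose $w_2,\dots,w_M\in C(\olx)$ such that $A:=(\langle w_k,\cdot\rangle)_{k=1}^M$ is injective on that space. With $y:=A\mu+(1,0,\dots,0)$ we have
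\begin{equation}\label{eq:gap}
\mathcal T(\nu)-\mathcal T(\mu)=\big(J(\nu)-\langle w_1,\nu\rangle\big)+\tfrac12|A\nu-A\mu|^2 .
\end{equation}
Both terms are nonnegative. If both vanish, then $\nu\in K_G$ and $A\nu=A\mu$, so $\nu=\mu$.
\end{proof}

\subsection{Dynamic inverse problems with discrete time sampling}

Fix times $0\le t_1<\dots<t_n\le1$ and weak* continuous linear maps $A_i\colon\M(\olom)\to\R^{M_i}$. For data $y_i\in\R^{M_i}$, consider
\begin{equation}\label{eq:sampling}
\min_{(\rho,m)\in\K}\ J(\rho,m)+\frac12\sum_{i=1}^n|A_i\rho_{t_i}-y_i|^2 .
\end{equation}
By \cite[Corollary 12]{bcfr}, some solution consists of at most $M:=\sum_iM_i$ curves. In \cite[Remark 13]{bcfr} it is suggested that this bound might not be optimal. Theorem \ref{thm:sparse} lowers it in the presence of isolated crossings. In general, however, it is attained, whatever the times and the dimensions are.

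\begin{prop}
Let $\alpha,\beta>0$, the times $t_i$ and the integers $M_i\ge1$ be given. Let $x_1,\dots,x_M\in\olom$ be distinct points, regarded as constant curves. There are $A_i$ and $y_i$ such that $\mu=(\rho,m):=\sum_{l=1}^M\mu_{x_l}$ is the unique solution of \eqref{eq:sampling}. In particular, no solution is a combination of fewer than $M$ curves.
\end{prop}

\begin{proof}
Let $P:=\{x_1,\dots,x_M\}$, and choose disjoint closed balls $B_l$ centered at the points $x_l$. Note that $n\le M$. For $i\le n$, choose $\varphi_i\in C(\olom;[0,1])$ equal to $1$ on $B_i$ and to $0$ on the other balls. Put
\[
h_i:=\varphi_i-\frac1n\sum_{j=1}^n\varphi_j,\qquad g_i:=\frac\alpha n+\tau h_i-\dist(\cdot,P),
\]
with $\tau>0$ to be chosen. For $\eta\in\AC^2(\olom)$ we have
\begin{equation}\label{eq:samplinggap}
J(\mu_\eta)-\sum_ig_i(\eta(t_i))=\Delta(\eta)-\tau\sum_ih_i(\eta(t_i)),
\end{equation}
where $\Delta(\eta):=\frac\beta2\int_0^1|\dot\eta|^2\,dt+\sum_i\dist(\eta(t_i),P)$.

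There is $c>0$ such that every curve with $\Delta(\eta)<c$ stays in a single ball $B_l$. For such a curve $\sum_ih_i(\eta(t_i))=0$, because the $h_i$ are constant on $B_l$ and sum to zero. Choose $\tau<c/n$. Since $|h_i|\le1$, the quantity \eqref{eq:samplinggap} is then nonnegative, and it vanishes exactly for the constant curves $x_l$. By \eqref{eq:lift}, every $\nu=(\rho',m')\in\K$ satisfies
\begin{equation}\label{eq:samplingcertificate}
J(\nu)-\sum_i\int_{\olom}g_i\,d\rho'_{t_i}\ge0,
\end{equation}
with equality exactly for the nonnegative combinations of the $\mu_{x_l}$.

The restrictions $g_i|_P$ are linearly independent. Indeed, suppose $\sum_i\lambda_ig_i=0$ on $P$. Summing over $x_1,\dots,x_n$ gives $\alpha\sum_i\lambda_i=0$, and evaluating at $x_l$ then gives $\tau\lambda_l=0$ for $l\le n$. Choose $M-n$ further continuous functions whose restrictions complete these to a basis of $\R^P$. Let the first component of $A_i$ be integration against $g_i$. Distribute the further functions among the remaining components, using each exactly once.

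Set $y_i:=A_i\rho_{t_i}+(1,0,\dots,0)$. As in \eqref{eq:gap}, the objective at $\nu$ exceeds the objective at $\mu$ by the left-hand side of \eqref{eq:samplingcertificate} plus $\frac12\sum_i|A_i(\rho'_{t_i}-\rho_{t_i})|^2$. If both terms vanish, then $\nu$ is a combination of the $\mu_{x_l}$, and the basis property gives $\nu=\mu$. The last assertion holds because each $\rho_t$ has $M$ atoms.
\end{proof}

\end{document}
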